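\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\def\bbZ{{\mathbb Z}}
\def\bbR{{\mathbb R}}
\def\bbE{{\mathbb E}}
\def\bbP{{\mathbb P}}
\def\var{{\rm Var}}
\def\tr{{\rm Tr}}
\def\F{{\cal F}}
\def\cL{{\cal L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}.\ }
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}
\title{The Spacings of a Determinantal Field with a Hermitian Convolution Kernel Are Kolmogorov but Need Not Be Bernoulli}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider determinantal random point fields in $\bbR$ and $\bbZ$ with translation invariant Hermitian kernels. Soshnikov showed that their spacings are independent only for exponential kernels. We ask whether the sequence of spacings is always isomorphic to an independent sequence, as the field itself is known to be. We first prove that it always has a trivial tail, so that it is mixing of every multiplicity. Next we show that it is Bernoulli for the sine kernel in $\bbR$ and for all absolutely regular fields. In the last two sections we prove that the general answer is negative: there are kernels for which the spacings are not even a factor of an independent sequence. Such kernels are dense, and some of them are projectors.
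\end{abstract}

\section{The Sequence of Spacings as a Dynamical System}

Let $E=\bbR$ or $\bbZ$, and let $dx$ be the Lebesgue or the counting measure. By a {\it kernel} we mean a function
$$K(x)=\frac1{2\pi}\int e^{i\lambda x}\hat K(\lambda)\,d\lambda,\qquad 0\le\hat K\le1,\qquad 0<\rho:=K(0)<\infty ,$$
where $\lambda$ ranges over $\bbR$ or $[-\pi,\pi]$ respectively. We exclude the trivial case $E=\bbZ$, $\hat K\equiv1$. Note that $\int|K|^2dx\le\rho$. By the theorem of Macchi and Soshnikov ([Ma], [So], Theorem 3), there is a unique random point field $P_K$ with the correlation functions $\det(K(x_i-x_j))$. We write $\#_A$ or $\#(x,y]$ for the number of particles in a set, and $\F_A$ for the $\sigma$-algebra generated by the configuration in $A$.

Label the particles of a configuration $\xi$ in increasing order so that $x_0\le0<x_1$, and put $\tau_i=x_{i+1}-x_i$.

\head{Definition 1} The {\it spacing law} $\mu_K$ is the distribution of $\tau=(\tau_i)_{i\in\bbZ}$ under the Palm measure of $P_K$.

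\medskip
The measure $\mu_K$ is invariant under the shift $(S\tau)_i=\tau_{i+1}$. The field is recovered from it by the {\it Palm inversion} ([DVJ], Chapter 13): one takes $\tau$ with the law $\rho\tau_0\,\mu_K(d\tau)$ and an independent $U$ uniform on $[0,1)$, and sets
\begin{equation}\label{inv}
x_0=-U\tau_0\quad(E=\bbR),\qquad x_0=-\lfloor U\tau_0\rfloor\quad(E=\bbZ).
\end{equation}

\head{Definition 2} The spacings are a {\it factor of an i.i.d.\ sequence} if $\mu_K$ is the law of $(F(S^i\gamma))_{i\in\bbZ}$ for some real i.i.d.\ sequence $\gamma$ and some measurable $F$. They are {\it Bernoulli} if $(\mu_K,S)$ is isomorphic to the shift of an i.i.d.\ sequence, of finite or infinite entropy.

\medskip
Our starting point is a pair of theorems from [So]. By Theorem 6 there, the spacings are independent only for Macchi's kernels $\rho e^{-|x|/\alpha}$, up to a factor $e^{i\beta x}$ (in $\bbZ$ one includes the limit $\alpha=0$). By Theorem 7, the translations of $P_K$ are mixing of every multiplicity and have absolutely continuous spectrum. It is natural to ask how much of the second theorem holds for the spacings, and whether they are always independent after a recoding.

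\head{Theorem 1} {\it For every kernel $K$, the $\sigma$-algebra ${\cal T}=\bigcap_n\sigma(\tau_i:i\ge n)$ is $\mu_K$-trivial. Thus $(\mu_K,S)$ is a Kolmogorov automorphism.}

\medskip
In particular, the spacings are mixing of every multiplicity and have countable Lebesgue spectrum ([CFS]).

For two $\sigma$-algebras, let $\beta\in[0,1]$ be the total variation distance between the joint law and the product of the marginals. The field is {\it absolutely regular} if $\beta(\F_{(-\infty,0]},\F_{(t,\infty)})\to0$ as $t\to\infty$, and the same term is used for sequences.

\head{Theorem 2} {\it The spacings are Bernoulli in each of the following cases:

a) $E=\bbR$ and $K(x)=\sin(\pi x)/(\pi x)$;

b) the field $P_K$ is absolutely regular, for example $K$ has compact support.}

\medskip
Our main result is that this does not extend to all kernels.

\head{Theorem 3} {\it Both in $\bbR$ and in $\bbZ$ there are kernels $K$ for which the spacings are not a factor of an i.i.d.\ sequence. One can require either of the following:

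a) $K$ is integrable and $|\hat K-\hat K_0|\le\epsilon\hat K_0$, where $\epsilon>0$ and a compactly supported kernel $K_0$ with $\sup\hat K_0<1$ are given in advance;

b) $K$ is a projector, with $\hat K=\chi_B$ for a Borel set $B\subset[0,1]$.}

\medskip
By Fej\'er smoothing, the kernels $K_0$ in a) are dense with respect to the $L^1$ distance between Fourier transforms. Hence kernels with Bernoulli spacings and kernels with non-Bernoulli spacings are both dense. In $\bbZ$ we may take $\hat K_0\equiv\frac12$, so the Bernoulli property fails for arbitrarily small perturbations of fair coin tossing.

\head{Remark 1} For the field itself, Theorem 7 of [So] has been strengthened considerably. The spatial tail is trivial ([ST2], [Ly], [OO], [BQS]), and the translations are Bernoulli for every kernel. The latter is due to Lyons and Steif [LS] in $\bbZ^d$ and to S. Osada [Os] in $\bbR^d$. Thus the fields in Theorem 3 are Bernoulli although their spacings are not. The shift $S$ is a first return map of the translations. Such a map inherits ergodicity, but in general it inherits neither mixing nor the Bernoulli property (see [ORW]). Earlier results on the spacings concern, for instance, their empirical distribution ([So], \S4) and their covariances for the sine kernel [RTK]. We have not found the questions above in the literature.

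\head{Remark 2} Kolmogorov automorphisms that are not Bernoulli were first constructed by Ornstein [Or1], and Kalikow [Ka] showed that random walk in random scenery is one. See [KRV] for further history. From these works we take the idea of propagating a good matching of two samples from each scale to the next. In our examples the matching is propagated by weak pair correlations at sparse distances.

\medskip
We shall use three known facts about determinantal fields whose operator is a locally trace class positive contraction.

\begin{enumerate}
\item[(F1)] For bounded $A$, the variable $\#_A$ is distributed as a sum of independent Bernoulli variables ([So], Theorem 2; [HKPV]). So if its variance is $v$, its fourth central moment is at most $3v^2+v$ and its atoms are at most $Cv^{-1/2}$. By unimodality, the total variation distance between $\#_A$ and $\#_A-1$ is also at most $Cv^{-1/2}$.

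\item[(F2)] (Pemantle and Peres [PP], Theorems 3.2 and 3.5.) Let $f$ depend on the configuration in a bounded set $A$ and change by at most 1 when a particle is added. Then
$$P(|f-\bbE f|>a)\le5\exp\Bigl(-\frac{a^2}{16(a+2\bbE\#_A)}\Bigr).$$

\item[(F3)] (Bufetov, Qiu and Shamov [BQS], Lemmas 1.11 and 1.14.) Let $W$ be a Borel set. Given $\F_W$, the field in $W^c$ is determinantal, and its operator $K_W$ is a locally trace class positive contraction. It can be chosen so that $\bbE K_W$, in the weak sense, is the compression of the original operator to $L^2(W^c)$.
\end{enumerate}

Theorem 1 is proved in \S2 and Theorem 2 in \S3. In \S4 we give a condition on $|K|^2$ under which the spacings are not a factor of an i.i.d.\ sequence. In \S5 we construct kernels that satisfy it. Positive constants $c,C$ may depend on $K$.

\section{Kolmogorov Property}

Adding a particle to a long interval shifts the labels of all particles to its right. We show that a tail event cannot detect this shift. For a positive integer $L$ we have
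\begin{equation}\label{var}
v(L):=\var\,\#(0,L]=\kappa L+2\omega(L),
\end{equation}
where
$$\kappa=\rho-\int|K|^2dx=\frac1{2\pi}\int(\hat K-\hat K^2)\,d\lambda,\qquad \omega(L)=\int_{x>0}\min(x,L)|K(x)|^2dx .$$
The following lemma is standard (compare [So], \S3).

\head{Lemma 1} {\it $v(L)\to\infty$ as $L\to\infty$.}

\head{Proof} Otherwise $\kappa=0$, so that $\hat K=\chi_B$, and $\int|x||K|^2dx<\infty$. The function
$$s(\lambda)=\frac1{2\pi}|B\triangle(B+\lambda)|=\int|1-e^{i\lambda x}|^2|K(x)|^2dx$$
is subadditive. By dominated convergence it is $o(|\lambda|)$ at the origin. Hence $s(\lambda)\le js(\lambda/j)\to0$ as $j\to\infty$, and $K$ vanishes off the origin. This leaves only the cases we have excluded.\fin

\head{Lemma 2} {\it Let $0<R<t$ be integers, $A=(R,t]$, $W=(0,R]\cup(t,\infty)$ and $V=\var(\#_A\mid\F_W)$. For fixed $R$ and all large $t$,}
$$P_K\bigl(V\ge v(t-R)/6\bigr)\ge1/144 .$$

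\head{Proof} Put $L=t-R$ and fix $a>0$. On two copies of $E$ consider the convolution operator $\tilde K$ with the matrix symbol
$$\begin{pmatrix}\hat K&(\hat K-\hat K^2)^{1/2}\chi_{[-a,a]}\\ (\hat K-\hat K^2)^{1/2}\chi_{[-a,a]}&(1-\hat K)\chi_{[-a,a]}\end{pmatrix}.$$
It is a locally trace class positive contraction, and its field restricted to the first copy is $P_K$. Place $A$ and $W$ in the first copy, and let $G$ be the complement of $A\cup W$ in the doubled space. Since $\tilde K_W\ge\tilde K_W^2$, we have, with Hilbert--Schmidt norms,
$$V=\tr(\chi_A\tilde K_W\chi_A)-\|\chi_A\tilde K_W\chi_A\|_2^2\ge\|\chi_A\tilde K_W\chi_G\|_2^2 .$$
The set $G$ consists of $(-\infty,0]$ and the whole second copy. By (F3) and Jensen's inequality,
$$\bbE V\ge\|\chi_A\tilde K\chi_G\|_2^2=\omega(t)-\omega(R)+\frac L{2\pi}\int_{|\lambda|\le a}(\hat K-\hat K^2)\,d\lambda .$$
Letting $a\to\infty$ and using Lemma 1, we get $\bbE V\ge v(L)/2-\omega(R)\ge v(L)/3$ for large $t$. By (F1), $\bbE V^2\le\bbE(\#_A-\bbE\#_A)^4\le4v(L)^2$. The Paley--Zygmund inequality gives the claim.\fin

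\head{Proof of Theorem 1} We work under $P_K$, where the law of $\tau$ is equivalent to $\mu_K$. Let $\Phi$ be a $\cal T$-measurable function with finitely many values, and let $\epsilon>0$. Since $\Phi(\tau)$ is $\F_{(0,\infty)}$-measurable, there are an integer $R$ and an $\F_{(0,R]}$-measurable $F$ with $P_K(\Phi(\tau)\ne F)<\epsilon$.

Take $t,A,W$ as in Lemma 2. The spacings between the particles in $(t,\infty)$ are $\F_W$-measurable, and the first of them has the index $\#(0,R]+\#_A+1$. These spacings and this index determine $\Phi(\tau)$. Hence there is an $\F_W$-measurable random function $\Psi$ on $\bbZ$ with
$$\Phi(\tau)=\Psi(\#_A),\qquad\Phi(S\tau)=\Psi(\#_A-1).$$
Conditioning on $\F_W$ and using (F3) and (F1), we obtain
$$P_K(\Phi(S\tau)\ne F)\le\epsilon+\bbE\min(1,CV^{-1/2}).$$
Let $t\to\infty$ and then $\epsilon\to0$. Lemmas 1 and 2 give
$$P_K\bigl(\Phi(S\tau)=\Phi(\tau)\bigr)\ge1/144 .$$

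Now let $D\in\cal T$. Apply this bound to $\Phi=(\chi_D\circ S^i)_{0\le i\le j}$ and let $j\to\infty$. With positive probability the sequence $\chi_D(S^i\tau)$, $i\ge0$, is constant. Since $P_K$ is ergodic ([So], Theorem 7), so is $\mu_K$. The ergodic theorem now gives $\mu_K(D)\in\{0,1\}$.\fin

\section{Fields with Bernoulli Spacings}

Fix a partition of $(0,\infty)$ into finitely many intervals, and let $Z_i$ be the interval containing $\tau_i$. The sequence $Z$ is {\it very weak Bernoulli} if the conditional law of $(Z_0,\dots,Z_{n-1})$ given $(Z_i)_{i<0}$ can be coupled with the unconditional law so that the expected number of disagreements, averaged over the past, is $o(n)$. Absolute regularity implies this property.

By Ornstein's theorems [Or2], a very weak Bernoulli sequence is Bernoulli, and so is a system generated by an increasing sequence of Bernoulli factors. It is therefore enough to verify the property for every such partition.

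\head{Proof of Theorem 2a)} We use the convexity of the logarithmic energy in the spacings, which was exploited for a different purpose in [EHL]. The passage from convexity to a transport inequality follows [Mau] and [BG].

Rescale the eigenvalues of a Haar unitary $N\times N$ matrix to a circle of length $N$, and condition on a particle at $0$. On the simplex $\sum_{i=0}^{N-1}t_i=N$, the spacings have the density
$$p_N(t)={\rm const}_N\prod_{0\le i<j\le N-1}\sin^2\bigl(\pi(t_i+\dots+t_{j-1})/N\bigr).$$
The other particles form a determinantal field whose kernel converges locally uniformly to the Palm kernel of the sine field ([ST1]; [So], \S2.1). By [So], Theorem 5, the law of $(t_0,\dots,t_{n-1})$ converges weakly to the $\mu_K$-law $\mu^{(n)}$ of $(\tau_0,\dots,\tau_{n-1})$.

Put $w(a,b)=(a-b)^2/(a+b)^2$ and $w_n(t,t')=\sum_{i<n}w(t_i,t_i')$. Since $\sin x/x$ decreases on $(0,\pi)$, for $a,b\in(0,\pi)$ we have
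$$\sin a\sin b=\sin^2\frac{a+b}2-\sin^2\frac{a-b}2\le e^{-w(a,b)}\sin^2\frac{a+b}2 .$$
Consequently, for $n<N$,
$$\sqrt{p_N(t)p_N(t')}\le e^{-w_n(t,t')}\,p_N\bigl((t+t')/2\bigr).$$
Let $f,g$ be bounded continuous functions of the first $n$ coordinates with $f(t)+g(t')\le2w_n(t,t')$. The Pr\'ekopa--Leindler inequality gives $\int e^fp_N\cdot\int e^gp_N\le1$, and this bound passes to $\mu^{(n)}$. For any probability measure $\nu$, the variational formula for the relative entropy then yields
$$\int f\,d\nu+\int g\,d\mu^{(n)}\le{\rm Ent}(\nu\mid\mu^{(n)}).$$
By the Kantorovich duality [Vi], there is a coupling of $\mu^{(n)}$ and $\nu$ with
\begin{equation}\label{transport}
2\,\bbE w_n\le{\rm Ent}(\nu\mid\mu^{(n)}).
\end{equation}

Given $(Z_i)_{i<0}$, let $\nu$ be obtained from $\mu^{(n)}$ by reweighting the cells of $(Z_0,\dots,Z_{n-1})$ with their conditional probabilities. In terms of Shannon entropy, the mean of the right side of (\ref{transport}) is
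$$H(Z_0,\dots,Z_{n-1})-H\bigl(Z_0,\dots,Z_{n-1}\mid(Z_i)_{i<0}\bigr)=o(n).$$
Let $\epsilon>0$. The law of $\tau_0$ has no atoms. So there is $\eta>0$ such that, with probability at least $1-\epsilon$, every $b$ with $w(\tau_0,b)<\eta$ lies in the same interval as $\tau_0$. The mean number of disagreements in our coupling is thus at most $\epsilon n+o(n)/\eta$. As $\epsilon$ is arbitrary, $Z$ is very weak Bernoulli.\fin

\head{Proof of Theorem 2b)} If $K$ has compact support, then $\F_{(-\infty,0]}$ and $\F_{(t,\infty)}$ are independent for large $t$, because the correlation functions factorize. For a general absolutely regular field, fix an integer $t>0$ with $\beta(\F_{(-\infty,0]},\F_{(t,\infty)})<1$.

Put $\tau^-=(\tau_i)_{i<0}$ and $\tau^{(j)}=(\tau_{j+i})_{i\ge0}$. Berbee's theorem ([Be]; see also [Br], \S4) states that for a mixing stationary sequence, $\beta(\tau^-,\tau^{(j)})$ either tends to $0$ or equals $1$ for all $j$. By Theorem 1 it applies to $\mu_K$, and it suffices to exclude the second alternative.

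In that alternative the laws of all the pairs $(\tau^-,\tau^{(j)})$ are carried by one set which is null for the product of the $\mu_K$-marginals. Under $P_K$ the pair $(\tau^-,\tau^{(\#(0,t]+1)})$ lies in this set almost surely. Its marginals are absolutely continuous with respect to the $\mu_K$-marginals, since the second component has the $P_K$-law of $\tau^{(1)}$. So its law is singular to the product of its own marginals. But its components are measurable with respect to $\F_{(-\infty,0]}$ and $\F_{(t,\infty)}$, which contradicts the choice of $t$.\fin

\section{Kernels with Echoes}

For $k\ge1$ put
$$n_k=2^{2^{k^3}},\qquad d_k=2^{k^2},\qquad\cL_k=\{jn_k:1\le j\le d_k\}.$$

\head{Definition 3} A kernel $K$ {\it has echoes} if for all large $k$ there is $\delta_k\ge d_k^{-5}$ such that, for every $q\in\cL_k$,
\begin{equation}\label{echo}
\int_{|x-q|\le n_{k-1}^{1/3}}|K(x)|^2dx\ge\delta_k,\qquad
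\int_{n_{k-1}^{1/3}<|x-q|\le n_k/2}|K(x)|^2dx\le\frac{\delta_k}{10}.
\end{equation}

Since $\int|K|^2dx\le\rho$, we necessarily have $\delta_k\le\rho/d_k$.

\head{Theorem 4} {\it If $K$ has echoes, then the spacings are not a factor of an i.i.d.\ sequence.}

\medskip
The idea is as follows. Match two samples of the field particle by particle. Suppose that the matching often nearly preserves a distance $p\in\cL_k$. Then the two samples have nearly the same counts in many windows of length $p$. These counts suffice to recognize the correlation at a distance $q\in\cL_{k+1}$, so the matching must nearly preserve $q$ as well. By induction, two samples with close spacings have nearly equal counts at arbitrarily large scales. For a factor of an i.i.d.\ sequence, a small perturbation of the input gives two samples for which this is false.

\subsection{Regular Configurations}

We fix a large $k$ and use the notation
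\begin{gather*}
n=n_k,\qquad\delta=\delta_{k+1},\qquad\theta=\delta^6,\qquad J=\lceil\theta^{-2}\rceil,\\
M=2^{k^4},\qquad R=n_{k+1}^2,\qquad\ell_j=\sqrt n\,M^{2j}\quad(0\le j\le J).
\end{gather*}
All asymptotic statements refer to $k\to\infty$, and all thresholds for $k$ depend only on the kernel. Since $\log J=O(k^2)$ and $\log\log R=O(k^3)$, we have
\begin{equation}\label{sizes}
\delta^{-1},\ J,\ d_{k+1},\ \log R=M^{o(1)},\qquad M^J,\ n_{k-1}=n^{o(1)}.
\end{equation}
In particular, $\sqrt n\le\ell_j\le n^{1/2+o(1)}$.

For $p\in\cL_k$ and $m\in\{M\ell_0,\dots,M\ell_{J-1}\}$ put $g(x)=\#(x,x+p]$ and
$$\zeta(y)=\frac{g(y+m)-g(y)}{\sqrt m}=\frac{\#(y+p,y+p+m]-\#(y,y+m]}{\sqrt m}.$$
Let $\psi(t)=\max(-\delta^{-2},\min(t,\delta^{-2}))$. We detect echoes by the truncated empirical covariance
$$T(y,z)=\frac1M\sum_{u=0}^{M-1}\psi\bigl(\zeta(y+um)\bigr)\,\psi\bigl(\zeta(z+um)\bigr).$$

\head{Definition 4} A configuration is {\it $k$-regular} if it has the following two properties.
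\begin{enumerate}
\item[(R1)] For all real $-R\le x\le y\le R$,
$$|\#(x,y]-\rho(y-x)|\le M^{1/4}\sqrt{1+y-x}.$$
\item[(R2)] For all $p,m$ as above, all $q\in\cL_{k+1}$ and all integers $y,z\in[-R,R]$,
\begin{align*}
T(y,z)&\le-\tfrac32\delta&&\text{if }z-y=q,\\
T(y,z)&\ge-\tfrac12\delta&&\text{if }n/2\le|z-y-q|\le n_{k+1}/4 .
\end{align*}
\end{enumerate}

\head{Lemma 3} {\it For large $k$, the $P_K$-probability that a configuration is not $k$-regular is at most $\exp(-M^{1/5})$.}

\head{Proof} For integers $x,y$, the inequality (R1) with an extra factor $\frac14$ on the right fails with probability at most $5\exp(-cM^{1/4})$, by (F2). There are $\exp(M^{o(1)})$ such pairs. The case of real endpoints follows by monotonicity.

For (R2), put
$$\Gamma(t)=\int\bigl(1-|x-t|/m\bigr)_+|K(x)|^2dx .$$
Two disjoint intervals of length $m$ that differ by an integer shift $t$ have counts with covariance $-m\Gamma(t)$. In both cases of (R2) the four intervals defining $\zeta(y)$ and $\zeta(z)$ are disjoint. So, with $t=z-y$,
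$$\bbE\,\zeta(y)\zeta(z)=-2\Gamma(t)+\Gamma(t+p)+\Gamma(t-p).$$
Apply (\ref{echo}) at the level $k+1$, noting that $n^{1/3}=o(m)$, $m=o(n)$ and $n\le p=o(n_{k+1})$. We get $\Gamma(q)\ge(1-o(1))\delta$ and $\Gamma(q\pm p)\le\delta/10$. In the second case of (R2) we get $\Gamma(t)\le\delta/10$.

By (F1), $\bbE\zeta^4\le C$. Since $|\zeta-\psi(\zeta)|\le\delta^2\zeta^2$, the truncation changes the mean of the product by $O(\delta^2)$. Hence $\bbE T\le-\frac95\delta+o(\delta)$ in the first case, and $\bbE T\ge-\frac15\delta-o(\delta)$ in the second.

The statistic $T(y,z)$ depends on the configuration in a set of measure at most $4Mm$. Adding a particle changes it by at most $4\delta^{-2}/(M\sqrt m)$. So (F2) gives
$$P_K\bigl(|T-\bbE T|>\delta/4\bigr)\le5\exp(-c\delta^6M).$$
By (\ref{sizes}), $\delta^6M=M^{1-o(1)}$, while there are $\exp(M^{o(1)})$ choices of $p,m,q,y,z$. A union bound completes the proof.\fin

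\subsection{Matching Two Configurations}

Let $\bbP$ be any probability measure under which $(\tau_i,\tau_i')_{i\in\bbZ}$ is stationary and both $\tau$ and $\tau'$ have the law $\mu_K$. Let $U,U'$ be uniform on $[0,1)$, with the pair $(U,U')$ independent of $(\tau,\tau')$. Build configurations $\xi=(x_i)$ and $\xi'=(x_i')$ by (\ref{inv}). Primed quantities refer to $\xi'$.

Put $dQ=\rho\tau_0\,d\bbP$. By the Palm inversion, under $Q$ the configuration $\xi$ has the law $P_K$, and it remains translation invariant when each particle $x_i$ is marked with $\tau_i'$.

\head{Lemma 4} {\it For every event $\cal A$ and every measurable set $\cal C$ of configurations,}
$$Q({\cal A})\le C\,\bbP({\cal A})^{1/2},\qquad\bbP(\xi\in{\cal C})=\bbP(\xi'\in{\cal C})\le2P_K({\cal C})^{1/2}.$$

\head{Proof} By (F1), an interval of integer length $L$ is empty with probability at most $e^{-\rho L}$. Hence $\int\tau_0^2\,d\mu_K<\infty$, and the first bound is the Cauchy--Schwarz inequality. The two-point correlation function is at most $\rho^2$, so $\mu_K(\tau_0\le\epsilon)\le\rho\epsilon$. Therefore $\bbP(\xi\in{\cal C})\le\rho\epsilon+P_K({\cal C})/(\rho\epsilon)$, and we optimize over $\epsilon$.\fin

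Let $\Omega_k$ be the event that both $\xi$ and $\xi'$ are $k$-regular. By Lemmas 3 and 4 and (\ref{sizes}), for large $k$,
\begin{equation}\label{omega}
Q(\Omega_k^c)\le\theta .
\end{equation}
Define the matching by $\phi(x)=x_i'$ for $x_i\le x<x_{i+1}$. It preserves counts:
\begin{equation}\label{counts}
\#(x,y]=\#'(\phi(x),\phi(y)].
\end{equation}
For $p\in\cL_k$ define its distortion, and the set where the distortion is small, by
$$D_p(x)=\phi(x+p)-\phi(x)-p,\qquad A_p=\{x\in\bbZ:|D_p(x)|\le n_{k-1}\}.$$
For $q\in\cL_{k+1}$ the tolerance in $A_q$ is accordingly $n_k=n$. The increments of $\phi$ are sums of marks, so all these random sets are jointly stationary under $Q$.

\head{Lemma 5} {\it For large $k$, on $\Omega_k$ the map $\phi$ sends $[0,R/4]$ into $[-M,R/2]$, and}
$$|\phi(y)-\phi(x)-(y-x)|\le M\sqrt{1+y-x}\qquad(0\le x\le y\le R/4).$$

\head{Proof} By (R1), $\#'(-M,0]>0$ and $\#(0,R/4]<\#'(0,R/2]$. This gives the first claim. Denote the left side of the second claim by $\Delta$. Applying (R1) to both sides of (\ref{counts}), we get
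$$\rho\Delta\le M^{1/4}\bigl(2\sqrt{1+y-x}+\sqrt\Delta\bigr).$$
Hence $\Delta\le CM^{1/2}\sqrt{1+y-x}$.\fin

The next lemma is the main step. It is deterministic, and so it needs no information about the joint law of $\xi$ and $\xi'$.

\head{Lemma 6} {\it For $p\in\cL_k$ and $q\in\cL_{k+1}$ let
$$H_{p,q}=\{x\in\bbZ:\ x\in A_p,\ x+q\in A_p,\ x\notin A_q\}.$$
For large $k$, on $\Omega_k$ the set $H=H_{p,q}\cap[0,\ell_J)$ has at most $\theta\ell_J$ elements.}

\head{Proof} Suppose that $|H|>\theta\ell_J$. We first find an arithmetic progression most of whose terms are close to $H$. Call the intervals $[i\ell_j,(i+1)\ell_j)\subset[0,\ell_J)$ the $j$-cells. Each $(j+1)$-cell consists of $M^2$ $j$-cells. If, for every $j<J$, at least a fraction $\theta$ of the $j$-cells in each $(j+1)$-cell missed $H$, we would have
$$|H|\le(1-\theta)^J\ell_J\le e^{-1/\theta}\ell_J\le\theta\ell_J .$$
So in some $(j+1)$-cell fewer than $\theta M^2$ of the $j$-cells miss $H$. Put $m=M\ell_j$ and sort these $j$-cells by their index modulo $M$. The best class gives an integer $y\in[0,\ell_J)$ such that, for all but at most $\theta M$ of the indices $u\in\{0,\dots,M-1\}$, the interval
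$$[y+um,\ y+um+m/M)$$
contains a point of $H$. We call such indices good.

Next we compare the two configurations along this progression. Put $y'=\lfloor\phi(y)\rfloor$ and $z'=\lfloor\phi(y+q)\rfloor$. Let $u$ be good, and let $x\in H$ lie in the corresponding interval. By Lemma 5 and (\ref{sizes}),
$$|\phi(x)-(y'+um)|\le M\sqrt{1+Mm}+m/M+1\le2m/M .$$
By (R1), both $g$ and $g'$ change by at most $2M^{1/4}\sqrt{1+h}$ when the argument moves by $h$. Therefore
$$|g(y+um)-g(x)|+|g'(y'+um)-g'(\phi(x))|\le CM^{-1/4}\sqrt m .$$
By (\ref{counts}), $g(x)=\#'(\phi(x),\phi(x)+p+D_p(x)]$. Since $x\in A_p$, (R1) gives
$$|g(x)-g'(\phi(x))|\le\rho n_{k-1}+M^{1/4}\sqrt{1+n_{k-1}}=n^{o(1)}.$$
Together these bounds yield
$$|g(y+um)-g'(y'+um)|\le CM^{-1/4}\sqrt m .$$
Since $x+q\in A_p$, the same argument yields this bound with $y+q$ and $z'$ in place of $y$ and $y'$.

If $u$ and $u+1$ are both good, it follows that the $u$-th summands of $T(y,y+q)$ and $T'(y',z')$ differ by at most $C\delta^{-2}M^{-1/4}$. There are at most $2\theta M+1$ other summands, and each summand is bounded by $\delta^{-4}$. Thus
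\begin{equation}\label{close}
|T(y,y+q)-T'(y',z')|\le C\delta^{-2}M^{-1/4}+2\delta^{-4}(2\theta+1/M)=o(\delta).
\end{equation}

Finally we use $x\notin A_q$, that is, $|D_q(x)|>n$. By Lemma 5,
$$|D_q(y)-D_q(x)|\le2M\sqrt{1+\ell_J}=o(n),\qquad|D_q(y)|\le M\sqrt{1+q}=o(n_{k+1}).$$
The number $z'-y'-q$ is within $1$ of $D_q(y)$, so $n/2\le|z'-y'-q|\le n_{k+1}/4$. Now (R2) gives $T(y,y+q)\le-\frac32\delta$ and $T'(y',z')\ge-\frac12\delta$. This contradicts (\ref{close}).\fin

\head{Lemma 7} {\it Let $\pi_k=Q(0\in A_p\text{ for some }p\in\cL_k)$. There is a summable sequence $\epsilon_k$, depending only on $K$, such that $\pi_{k+1}\ge\pi_k-\epsilon_k$ for all large $k$.}

\head{Proof} Suppose that $0\in A_p$ for some $p\in\cL_k$, but $0\notin A_q$ for all $q\in\cL_{k+1}$. Then either $A_p\cap\cL_{k+1}=\emptyset$, or $0\in H_{p,q}$ for some $q$.

The translates of the event $\{0\in A_p,\ A_p\cap\cL_{k+1}=\emptyset\}$ by $jn_{k+1}$, $0\le j\le d_{k+1}$, are pairwise disjoint. So its probability is at most $1/d_{k+1}$. By stationarity, Lemma 6 and (\ref{omega}),
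$$Q(0\in H_{p,q})=\ell_J^{-1}\,\bbE_Q\bigl|H_{p,q}\cap[0,\ell_J)\bigr|\le2\theta .$$
We may therefore take $\epsilon_k=d_k/d_{k+1}+2d_kd_{k+1}\delta_{k+1}^6$. This is summable because $\delta_{k+1}\le\rho/d_{k+1}$.\fin

\subsection{Perturbing the Independent Sequence}

We recall a consequence of Nelson's hypercontractive inequality [Ne]. Let $\gamma,\gamma''$ be independent countable families of i.i.d.\ standard normal variables, and let $\gamma'=r\gamma+\sqrt{1-r^2}\,\gamma''$ with $0\le r<1$. Then for every measurable set $G$,
\begin{equation}\label{nelson}
\bbP(\gamma\in G,\ \gamma'\in G)\le\bbP(\gamma\in G)^{2/(1+r)}.
\end{equation}

\head{Proof of Theorem 4} Suppose that $\tau_i=F(S^i\gamma)$ with $\gamma$ i.i.d. We may assume that the $\gamma_i$ are standard normal. Add one more normal coordinate and use it to generate $U$. Let $\tau',U'$ be the same functions of $\gamma'$. This is a coupling of the kind considered in \S4.2. Approximating $F$ in probability by continuous functions of finitely many coordinates, we see that $\tau_i'\to\tau_i$ in probability as $r\to1$.

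Choose $k_0$ so large that Lemma 7 holds for $k\ge k_0$ and
$$\sum_{k\ge k_0}\epsilon_k<\tfrac14,\qquad P_K\bigl(|x_0|\ge n_{k_0-1}/4\bigr)<\tfrac18 .$$
This choice does not depend on $r$. For $p=n_{k_0}$ and $N=\#(0,p]$ we have
$$D_p(0)=(x_N-p)-x_0+\sum_{i=0}^{N-1}(\tau_i'-\tau_i).$$
Under $Q$ the variable $x_N-p$ has the same law as $x_0$, and the last sum tends to $0$ in probability as $r\to1$. So we can fix $r<1$ for which $\pi_{k_0}\ge\frac12$. By Lemma 7,
\begin{equation}\label{lower}
\pi_k\ge\tfrac14\qquad\text{for all }k\ge k_0 .
\end{equation}

We now show that $\pi_k\to0$. Let $p\in\cL_k$, $Y=\#(0,p]$ and $Y'=\#'(0,p]$. On $\Omega_k\cap\{0\in A_p\}$ we have $|\phi(0)|\le M$ and $|\phi(p)-p|\le M+n_{k-1}$. Hence (\ref{counts}) and (R1) give $|Y-Y'|\le n^{1/4}$ for large $k$. So $Y$ and $Y'$ lie in a common interval
$$I_j=[jn^{1/4},(j+2)n^{1/4}),\qquad j\in\bbZ .$$

By (\ref{var}) and (\ref{echo}), $v(p)\ge p\,\delta_{k+1}\ge n^{1-o(1)}$. Thus (F1) gives $P_K(Y\in I_j)\le n^{-1/4+o(1)}$ uniformly in $j$. By Lemma 4, $\bbP(Y\in I_j)\le n^{-1/10}$ for large $k$. The variables $Y$ and $Y'$ are the same function of $\gamma$ and $\gamma'$, and every real number lies in two of the $I_j$. Therefore (\ref{nelson}) gives
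$$\bbP\bigl(\Omega_k\cap\{0\in A_p\}\bigr)\le\sum_j\bbP(Y\in I_j)^{2/(1+r)}\le2n^{-(1-r)/20}.$$
By Lemma 4 and (\ref{omega}),
$$\pi_k\le\delta_{k+1}^6+Cd_k\,n_k^{-(1-r)/40}\to0 .$$
This contradicts (\ref{lower}).\fin

\section{Examples of Non-Bernoulli Spacings}

By Theorem 4, it remains to construct kernels of the two required kinds that have echoes.

\head{Proof of Theorem 3a)} We may assume that $\epsilon<1$ and $(1+\epsilon)\sup\hat K_0<1$. Choose $k_0$ with $2\sum_{k\ge k_0}d_k^{-1}\le\epsilon$ and put
$$\hat K(\lambda)=\hat K_0(\lambda)\Bigl(1+2\sum_{k\ge k_0}d_k^{-2}\sum_{q\in\cL_k}\cos q\lambda\Bigr).$$
Then $|\hat K-\hat K_0|\le\epsilon\hat K_0$ and $0\le\hat K<1$. The kernel
$$K(x)=K_0(x)+\sum_{k\ge k_0}d_k^{-2}\sum_{q\in\cL_k}\bigl(K_0(x-q)+K_0(x+q)\bigr)$$
is integrable. For large $k$, $q\in\cL_k$ and $|x-q|\le n_k/2$, we have $K(x)=d_k^{-2}K_0(x-q)$. So (\ref{echo}) holds with $\delta_k=d_k^{-4}\int|K_0|^2dx$, the second integral in (\ref{echo}) being zero.\fin

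\head{Proof of Theorem 3b)} Put
$$B=\bigcup_{l\ge1}B_l,\qquad B_l=\bigl\{\lambda\in(2^{-l},2^{1-l}]:\ {\rm dist}(n_l\lambda,2\pi\bbZ)\le1/d_l\bigr\}.$$
Let $K_l$ and $h_l$ be the inverse Fourier transforms of the indicators of $B_l$ and of $(2^{-l},2^{1-l}]$. Then $K=\sum_lK_l$, $|h_l(x)|\le1/|x|$ and $\int|h_l|^2dx=2^{-l}/(2\pi)$. Expanding the indicator of the periodic condition in a Fourier series, we get
$$K_l(x)=\sum_{j\in\bbZ}a_{l,j}\,h_l(x-jn_l),\qquad a_{l,j}=\frac{\sin(j/d_l)}{\pi j},\qquad\sum_ja_{l,j}^2=a_{l,0}=\frac1{\pi d_l}.$$

Let $q=jn_k\in\cL_k$ and $|x-q|\le n_k/2$. For $l<k$ the set $B_l$ is a union of at most $n_l$ intervals, so $|K_l(x)|\le n_l/|x|$. For $l\ge k$, all the terms except $a_{k,j}h_k(x-q)$ are centered at multiples of $n_k$ other than $q$. By the Cauchy--Schwarz inequality, those of level $l$ contribute at most $Cd_l^{-1/2}/n_k$. Summing over $l$, we obtain
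$$K(x)=a_{k,j}\,h_k(x-q)+O(n_{k-1}/n_k).$$
On the interval $|x-q|\le n_k/2$, the error term has $L^2$ norm $O(n_{k-1}/\sqrt{n_k})$. Moreover $1/(4d_k)\le a_{k,j}\le1$, and the integral of $|h_k|^2$ over $|x|>n_{k-1}^{1/3}$ is $O(n_{k-1}^{-1/3})$. So the first integral in (\ref{echo}) is at least $c\,2^{-k}d_k^{-2}$, and the second is $O(n_{k-1}^{-1/3})$. Thus (\ref{echo}) holds with $\delta_k=d_k^{-3}$ for large $k$.\fin

\head{Remark 3} Theorems 2 and 4 do not characterize the kernels with Bernoulli spacings. Along the echoes our kernels decay more slowly than any power of $1/\log|x|$, and we do not know whether a polynomial rate of decay implies the Bernoulli property. For the discrete sine kernel, and for projectors onto a union of several frequency intervals, we have proved only the Kolmogorov property.

\end{document}
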